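# The Reach of Parametric Gomory Cuts in Two-Stage Stochastic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric Gomory cut is generated at one binary first-stage solution and is valid at all of them. We ask at how many it is useful. We consider programs with $n$ binary first-stage variables, a fixed number of second-stage rows, bounded columns, complete recourse with bounded dual prices, and a randomly perturbed technology matrix. Among affine cuts valid for one scenario on a face of the cube, the best improves the LP bound by a fixed $\delta$ at only $\exp(O(\sqrt n))$ points in expectation. If the first-stage costs are also perturbed, the count falls to $\exp(O(n^{1/3}))$ among the points that the LP relaxation fails to exclude. Parametric Gomory cuts attain both orders.

On a random one-row family we obtain exact constants, with high probability. The best Gomory cut and the best of all such cuts both improve $\exp((\pi\sqrt{2(1-\delta)/3}+o(1))\sqrt n)$ points. Every method built on such cuts, including dual decomposition with variable branching, needs $\exp((\pi/\sqrt6-o(1))\sqrt n)$ cuts or nodes. The algorithm of Gade, Küçükyavuz and Sen needs $\exp(\Omega(n))$ iterations on this family, but attains the optimal exponent once the LP bound is added to its master problem.

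**Keywords:** Two-stage stochastic integer programs, Gomory cuts, L-shaped method, dual decomposition, smoothed analysis, lower bounds

## 1 Introduction

Gade, Küçükyavuz and Sen [12] combined Gomory's fractional cuts with the L-shaped method by making the right-hand side of each cut an affine function of the binary first-stage variables. A cut derived at one first-stage solution can then be kept when the master problem moves to another. Their convergence proof uses only that the cut does no harm at the new solution. In this paper, we determine how often it can help, and what this implies for the number of iterations.

Let $\mathbb B=\{0,1\}$ and $\emptyset\ne X\subseteq\mathbb B^n$. We consider

$$z^*=\min_{x\in X} z(x),\qquad z(x):=c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega), \tag{1}$$

where

$$f(x,\omega)=\min\{g(\omega)^\top y:\ W(\omega)y\ge r(\omega)-T(\omega)x,\ y\in\mathbb Z_+^{n_2}\} \tag{2}$$

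has $m$ rows. Let $v_\omega(b)$ be the value of the LP relaxation of (2) with right-hand side $b$. Put $f_0(x,\omega):=v_\omega(r(\omega)-T(\omega)x)$, and define $z_0$ as $z$ with $f_0$ in place of $f$. We write $T_j$ for column $j$ of $T$ and $\|\cdot\|$ for the Euclidean norm. Our assumptions are as follows.

**(A1)** $\Omega$ is finite, $g(\omega)$ is a positive integer vector, and $W(\omega),T(\omega),r(\omega)$ are rational. All columns of $W(\omega)$ and $T(\omega)$ have norm at most $B$.

**(A2)** For all $b\in\mathbb R^m$ and $\varepsilon\ge0$, $v_\omega(b)$ is finite and $v_\omega(b+\varepsilon\mathbf 1)\le v_\omega(b)+L\varepsilon$.

**(A3)** For each $\omega$, the columns of $T(\omega)$ are independent random vectors, and $\mathbb P(s\le\theta^\top T_j(\omega)\le s+1/n)\le\sigma/n$ for all $j$, all $s\in\mathbb R$ and all unit vectors $\theta$.

**(A4)** The costs $c_j$ are independent of each other and of the technology matrices, and have densities at most $\kappa$.

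The remaining data are deterministic. The symbols $\mathbb P$ and $\mathbb E$ refer to the choice of the instance, and "with high probability" means with probability tending to one as $n\to\infty$. We regard $m,B,L,\sigma,\kappa$ as fixed.

Assumption (A2) holds if every row has a penalized artificial variable. Assumption (A3) holds, with $\sigma=(\sqrt m+1)/\zeta$, if each entry of a fixed matrix is perturbed independently by a uniform element of $[-\zeta,\zeta]\cap\frac1n\mathbb Z$. It allows the scenarios to share one technology matrix.

A *face* is a subset of $\mathbb B^n$ obtained by fixing some coordinates, possibly none.

**Definition 1.** A *cut* for scenario $\omega$ is a pair $(F,\ell)$, where $F$ is a face and $\ell$ is an affine function with $\ell(x)\le f(x,\omega)$ on $F$. For $\delta>0$, its *reach* is
$$R_\delta(F,\ell):=\{x\in F:\ \ell(x)\ge f_0(x,\omega)+\delta\}.$$

Each scenario term of an optimality cut in [12] is a cut with $F=\mathbb B^n$. The definition also covers disjunctive and Lagrangian cuts derived without the first-stage constraints, and their local versions in a branching tree.

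Only the points of
$$N:=\{x\in X:\ z_0(x)\le z^*\}$$
survive the LP bound. We address three questions.

1. How many points of $\mathbb B^n$, and how many points of $N$, can one cut reach?
2. Can other cuts reach many more points than parametric Gomory cuts?
3. How does the algorithm of [12] compare with the best possible choice of cuts?

Section 2 reviews related work. Section 3 answers the first question with the bounds $\exp(O(\sqrt n))$ and $\exp(O(n^{1/3}))$. Section 4 converts the second bound into a lower bound on the number of cuts, valid for every $X$, and compares it with a modified form of the algorithm of [12]. Section 5 answers the second and third questions, with exact constants in the exponents, on a one-row family.

## 2 Literature

The integer L-shaped method of Laporte and Louveaux [16] uses cuts designed to be exact at a single first-stage solution. Later methods seek cuts that also help elsewhere. Examples are disjunctive cuts [19], parametric Gomory cuts [12], Lagrangian cuts [7, 23], and the Hamming disjunctions of Fang et al. [11]. Dual decomposition [6] uses the convex hull of each scenario at every node of a tree. Van der Laan and Romeijnders [21] go beyond single-scenario convexification by using the current approximation of the expected recourse function to derive new cuts. Combining ordinary Benders cuts with integer cuts is established computational practice [1].

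Worst-case lower bounds of this kind are classical. Jeroslow [13] showed that describing a parity constraint requires $2^{n-1}$ inequalities. Kaibel and Weltge [14] developed the underlying argument about pairs of points that no one inequality can remove, and Zhang and Sun [22] give worst-case iteration bounds for nested decomposition. These results use specially constructed instances. Lemma 1 below is also an argument about pairs, but it applies to any second stage satisfying (A1)–(A2).

For random instances, Dey et al. [8] and Borst et al. [5] bound branch-and-bound trees by counting the binary points whose reduced cost is below the integrality gap. The closest work to ours is that of Dey, Molinaro and Xu [9]. They prove that dual decomposition explores $n^{O_m(\sqrt{\ln|\Omega|})}$ nodes on a class of random two-stage packing programs whose gap vanishes as $n$ grows. Our Proposition 1 is a count of the same type. Our main results go in the other direction: they show that, up to a tolerance and a smaller factor, no choice of cuts avoids this count. We know of no earlier bound on the reach of a cut, or of a lower bound for random instances that covers all cuts in Definition 1.

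We borrow several ideas. Absorbing a rounding error with other random columns goes back to Dyer and Frieze [10]. Lemma 3 is an auxiliary estimate in the manner of the isolation lemma of Beier and Vöcking [4]. Szemerédi and Vu [20] and Nguyen and Vu [17] showed that a set whose subset sums miss a residue modulo a prime is, after dilation, essentially a set of small residues. They used this to count such sets by partition numbers. Lemma 5 is an elementary analogue for sums that miss an arc. Finally, Basu et al. [3] prove an optimality property of Gomory's mixed integer cuts, measured by the volume cut off in the group relaxation. Our criterion counts binary points, and the competing cuts may depend on all the data.

## 3 The Reach of a Cut

In this section, we show that two points in the reach of one cut can differ only on columns that lie near a bounded number of parallel hyperplanes. We then count such sets of columns.

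First, the gap is bounded. A basic optimal solution for $v_\omega(b+mB\mathbf 1)$ has at most $m$ nonzero entries. Rounding it down gives an integer solution for the right-hand side $b$ at no greater cost. Hence

$$0\le f(x,\omega)-f_0(x,\omega)\le\Gamma:=mBL. \tag{3}$$

Fix $\delta>0$ and a scenario, and suppress $\omega$. Put $\varepsilon=\delta/(4mL)$. Partition the ball of radius $B$ in $\mathbb R^m$ into $H$ cells of diameter at most $\varepsilon$, and let
$$\rho_0=\sqrt m\,(m+H)B,\qquad \rho=2\rho_0+H\varepsilon .$$
These constants depend only on $m,B,L,\delta$. Let $D(x,x'):=\{j:x_j\ne x'_j\}$.

**Definition 2.** A set $S\subseteq\{1,\dots,n\}$ is *flat* if there are a unit vector $\theta$ and numbers $\mu_1,\dots,\mu_H\in[-B,B]$ such that
$$\sum_{j\in S}\min_h|\theta^\top T_j-\mu_h|\le\rho .$$

Subsets of flat sets are flat.

**Lemma 1.** *Under (A1)–(A2), if $x,x'\in R_\delta(F,\ell)$, then $D(x,x')$ is flat.*

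*Proof.* Suppose that $D=D(x,x')$ is not flat, and let $\hat x=(x+x')/2$. We construct a random feasible integer point whose first-stage part has mean $\hat x$ and whose mean cost is close to $f_0(\hat x)$.

*Step 1: correction vectors.* Group the indices of $D$ by the cell containing $T_j$. Remove one index from each group of odd size. Let $D_0$ be the set of removed indices, let $I_1,\dots,I_H$ be the remaining groups, and let $I$ be their union. Define
$$\mathcal S=\Big\{s\in[-\tfrac12,\tfrac12]^I:\ \sum_{j\in I_h}s_j=0\ \text{ for all }h\Big\},\qquad Z=\Big\{\sum_{j\in I}s_jT_j:\ s\in\mathcal S\Big\}.$$

Given a unit vector $\theta$, let $\mu_h$ be a median of the numbers $\theta^\top T_j$, $j\in I_h$. If $I_h$ is empty, let $\mu_h=\theta^\top T_j$ for the index $j$ removed from that group, or $\mu_h=0$ if there is none. Each removed index has $\theta^\top T_j$ within $\varepsilon$ of its $\mu_h$. Since $D$ is not flat,
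$$\sum_h\sum_{j\in I_h}|\theta^\top T_j-\mu_h|>\rho-H\varepsilon=2\rho_0 .$$
Taking $s_j=\frac12$ on the upper half of each group and $s_j=-\frac12$ on the lower half gives a point of $Z$ whose inner product with $\theta$ exceeds $\rho_0$. Thus the compact convex set $Z$ contains the ball of radius $\rho_0$ about the origin.

Choose $s^i\in\mathcal S$ representing $\rho_0$ times the $i$th unit vector, and put $s(e)=-\sum_ie_is^i/\rho_0$. This map is linear. If $\|e\|\le(m+H)B$, then $\|e\|_1\le\rho_0$, and therefore

$$s(e)\in\mathcal S,\qquad \sum_{j\in I}s_j(e)T_j=-e. \tag{4}$$

*Step 2: rounding $y$ and the removed coordinates.* Let $b=r-T\hat x$, and let $y^*$ be a basic optimal solution for $v(b+2m\varepsilon\mathbf 1)$. Round each fractional entry of $y^*$ at random to an adjacent integer, obtaining $Y$ with mean $y^*$. For $j\in D_0$, choose $\xi_j$ uniformly from $\mathbb B$. The error
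$$e=W(Y-y^*)+\sum_{j\in D_0}(\xi_j-\tfrac12)T_j$$
has mean zero and norm at most $(m+H)B$. Given these choices, put $q=\frac12\mathbf 1+s(e)$.

*Step 3: rounding the coordinates in $I$.* The polytope $\Pi=\frac12\mathbf 1+\mathcal S$ has binary vertices, because every $|I_h|$ is even. Write $q$ as a convex combination of vertices $q'$ of
$$\Big\{u\in\Pi:\ \sum_{j\in I}u_jT_j=\sum_{j\in I}q_jT_j\Big\}.$$
The minimal face of $\Pi$ containing such a $q'$ has dimension at most $m$. A group with $k>0$ fractional coordinates has $k\ge2$ and contributes $k-1$ to this dimension. So $q'$ has at most $2m$ fractional coordinates.

Write each $q'$ as a convex combination of the vertices of its minimal face. Sampling from the two combinations in turn gives a binary vector $(\xi_j)_{j\in I}$ with conditional mean $q$. It differs from the sampled $q'$ in at most $2m$ coordinates, and the differences sum to zero in each group. We may therefore subtract one column of a group from all columns of that group, which gives

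$$\Big\|\sum_{j\in I}(\xi_j-q_j)T_j\Big\|=\Big\|\sum_{j\in I}(\xi_j-q'_j)T_j\Big\|\le2m\varepsilon. \tag{5}$$

*Step 4: comparison.* Set $\xi_j=x_j$ for $j\notin D$. Then $\xi\in F$, since $F$ fixes no coordinate of $D$. The mean of $\xi$ is $\hat x$, since $s(e)$ has mean zero. By (4) and (5),
$$WY+T\xi=Wy^*+T\hat x+\sum_{j\in I}(\xi_j-q_j)T_j\ge r .$$
Hence $\ell(\xi)\le f(\xi)\le g^\top Y$. Averaging gives
$$\ell(\hat x)\le v(b+2m\varepsilon\mathbf 1)\le v(b)+\delta/2 .$$
On the other hand, $x,x'\in R_\delta(F,\ell)$ and the convexity of $v$ give $\ell(\hat x)\ge v(b)+\delta$, a contradiction. □

**Lemma 2.** *Under (A1)–(A3), there is a constant $C_1=C_1(m,B,L,\sigma,\delta)$ such that a given set $S$ of size $k$ is flat with probability at most $C_1^k/k!$.*

*Proof.* We may assume $k\ge1$. Let $U_j$, $j\in S$, be independent auxiliary variables, uniform on $[0,1/n]$. By (A3), $\theta^\top T_j+U_j$ has density at most $\sigma$ for every unit vector $\theta$.

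Suppose that $S$ is flat. Move $\theta$ to the nearest point of a fixed $1/k$-net of the sphere, of size at most $(3k)^m$. Round each $\mu_h$ toward zero to a multiple of $1/k$. Then, for some assignment $h(j)$,
$$\sum_{j\in S}|\theta^\top T_j+U_j-\mu_{h(j)}|\le\rho+B+2 .$$
An $\ell_1$-ball of radius $t$ in $\mathbb R^k$ has volume $(2t)^k/k!$. So, for fixed $\theta,\mu,h(\cdot)$, this event has probability at most $(2\sigma(\rho+B+2))^k/k!$. There are at most $(3k)^m(2Bk+1)^HH^k$ choices, a number bounded by the $k$th power of a constant. □

A set $E\subseteq\mathbb B^n$ *shatters* $S$ if its projection onto the coordinates in $S$ is all of $\mathbb B^S$. We use Pajor's lemma [18, 2]: *every $E\subseteq\mathbb B^n$ shatters at least $|E|$ sets.*

**Lemma 3.** *Under (A1), (A2) and (A4), conditionally on the technology matrices, $N$ shatters a given set $S$ of size $k$ with probability at most $(2\kappa\Gamma)^k/k!$.*

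*Proof.* Condition also on $c_j$ for $j\notin S$. For $\xi\in\mathbb B^S$, let
$$h(\xi)=\min\{z_0(x)-c_S^\top x_S:\ x\in X,\ x_S=\xi\}.$$
This does not depend on $c_S$. We may assume that $k\ge1$ and that $h$ is finite, as otherwise the claim is trivial.

By (3), $z^*\le\min_Xz_0+\Gamma$. So if $N$ shatters $S$, any two values of $h(\xi)+c_S^\top\xi$ differ by at most $\Gamma$. Let $\mathcal C$ be the closed convex set of vectors $c_S$ with this property. For $u,u'\in\mathcal C$,
$$\|u-u'\|_1=\max_\xi(u-u')^\top\xi-\min_\xi(u-u')^\top\xi\le2\Gamma .$$
Thus $\frac12(\mathcal C-\mathcal C)$ lies in the $\ell_1$-ball of radius $\Gamma$. The Brunn–Minkowski inequality gives
$$\operatorname{vol}\mathcal C\le\operatorname{vol}\tfrac12(\mathcal C-\mathcal C)\le(2\Gamma)^k/k!,$$
and $c_S$ has density at most $\kappa^k$. □

The next result bounds all cuts at once, including those chosen after the instance is known.

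**Theorem 1.** *Fix $\delta>0$. There is a constant $C$, depending only on $m,B,L,\sigma,\kappa,\delta$, such that the following hold for every scenario $\omega$. The maxima range over all cuts for $\omega$.*

*(a) Under (A1)–(A3), $\ \mathbb E\max|R_\delta(F,\ell)|\le\exp(C\sqrt n)$.*

*(b) Under (A1)–(A4), $\ \mathbb E\max|R_\delta(F,\ell)\cap N|\le\exp(Cn^{1/3})$.*

*Proof.* If $R_\delta(F,\ell)$ shatters $S$, then it contains two points that differ on all of $S$. By Lemma 1, $S$ is flat. Pajor's lemma therefore bounds the size of every reach by the number of flat sets. By Lemma 2, the expectation of that number is at most
$$\sum_k\binom nk\frac{C_1^k}{k!}\le\sum_k\frac{(C_1n)^k}{(k!)^2}\le\exp\big(2\sqrt{C_1n}\big).$$

Likewise, $|R_\delta(F,\ell)\cap N|$ is at most the number of flat sets shattered by $N$. By Lemmas 2 and 3, its expectation is at most
$$\sum_k\frac{(2\kappa\Gamma C_1n)^k}{(k!)^3}\le\exp\big(3(2\kappa\Gamma C_1n)^{1/3}\big).\qquad\square$$

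**Remark 1.** The constant does not depend on $X$, $n_2$, $|\Omega|$ or the right-hand sides. Our proof makes it exponential in $m$.

## 4 Iteration Bounds

For $t\le z^*$, let $N(t):=\{x\in X:z_0(x)<t\}\subseteq N$. These are the points at which a method must improve on the LP relaxation in order to prove the bound $t$.

### 4.1 Scenario-Wise Certificates

Given some cuts for each scenario, let $\psi_\omega(x)$ be the largest of $f_0(x,\omega)$ and the values $\ell(x)$ of those cuts $(F,\ell)$ for $\omega$ with $x\in F$. The cuts *certify* $t$ if

$$c^\top x+\sum_\omega p_\omega\psi_\omega(x)\ge t\qquad\text{for all }x\in X. \tag{6}$$

Let $K(t)$ be the least $K$ such that at most $K$ cuts per scenario certify $t$. The LP relaxation is available at no charge in this definition.

An L-shaped method that adds one cut per scenario in each iteration needs at least $K(t)$ iterations to prove the bound $t$. This holds whether or not it aggregates the cuts.

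For $X=\mathbb B^n$, the number $K(t)$ also bounds the number of leaves in dual decomposition with branching on first-stage variables. Indeed, suppose that a leaf $F$ has multipliers with $\sum_\omega p_\omega\lambda_\omega=0$ and $\sum_\omega p_\omega d_\omega\ge t$, where
$$d_\omega=\min_{x\in F}\{(c+\lambda_\omega)^\top x+f(x,\omega)\}.$$
Then $\ell_\omega(x)=d_\omega-(c+\lambda_\omega)^\top x$ is a cut on $F$ for scenario $\omega$, and these cuts give (6) on $F$.

### 4.2 Decomposition with Parametric Gomory Cuts

We call Algorithm 1 of [12] *Algorithm G*. To apply it, we scale the rows of (2) to integers and order the variables as $y_0=g^\top y,\ y_1,\dots,y_{n_2}$, followed by the surplus variables. Iteration $k$ proceeds as follows.

1. At the first-stage point $x^k$, find the lexicographically smallest optimal solution of each current scenario LP.
2. For each fractional solution, add the parametric Gomory cut from its first fractional variable and reoptimize. If all solutions are now integral, update the upper bound.
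3. Use the dual solutions to add an optimality cut to the master problem. Solve the master problem to obtain $x^{k+1}$ and a lower bound.

The algorithm stops when the bounds meet. *Algorithm G$^+$* differs only in that its master problem also contains

$$\eta\ge\sum_\omega p_\omega f_0(x,\omega), \tag{7}$$

where $\eta$ is the variable representing the expected recourse cost. Constraint (7) can be enforced by ordinary Benders cuts. As in Section 4.1, we do not count that work.

Let $\bar f$ be the largest value of $f$, and put $Q=(\bar f+1)^{n_2+1}$. By (A2) and (3), $Q$ is polynomial in $n$ when $n_2$ is fixed and the right-hand sides are polynomially bounded.

**Proposition 1.** *Under (A1)–(A2), Algorithm G$^+$ stops within $1+(Q+1)|N|$ iterations. For $t\le z^*$, its lower bound reaches $t$ within $1+(Q+1)|N(t)|$ iterations. Here $Q$ may be replaced by any bound on the number of Gomory cuts generated for one pair $(x,\omega)$.*

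*Proof.* Fix $(x,\omega)$. To a fractional solution with first fractional index $i$, associate the vector
$$(y_0,\dots,y_{i-1},\lceil y_i\rceil,0,\dots,0).$$
Proposition 2 and Lemma 1 of [12] state that these vectors increase strictly in lexicographic order over successive visits to $x$. Since $0\le y_i\le y_0\le\bar f$, at most $Q$ visits generate a cut for $\omega$. Once the solution is integral, valid cuts leave it unchanged.

Thus, after $Q+1$ visits to $x$, the master problem is exact at $x$ and the upper bound is at most $z(x)$. If the master problem selects $x$ again, the lower bound is at least $z(x)\ge z^*$ and the algorithm stops.

By (7), every point selected by the master problem lies in $N$. It lies in $N(t)$ whenever the lower bound is below $t$. Allowing one iteration for the starting point gives both claims. □

The next result shows that the count in Proposition 1 is close to unavoidable.

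**Theorem 2.** *Suppose that (A1)–(A4) hold, and fix $\delta>0$. There is a constant $C$, depending only on $m,B,L,\sigma,\kappa,\delta$, such that with probability at least $1-\exp(-n^{1/3})$,*

$$K(t)\ge|N(t-\delta)|\exp(-Cn^{1/3})\qquad\text{for all }t\le z^*. \tag{8}$$

*On this event, Algorithm G$^+$ reaches the bound $t-\delta$ within $1+(Q+1)\exp(Cn^{1/3})K(t)$ iterations.*

*Proof.* Let $M_\omega$ be the maximum of $|R_{\delta/2}(F,\ell)\cap N|$ over the cuts for $\omega$. Consider a certificate for $t$ with at most $K$ cuts per scenario, and let $x\in N(t-\delta)$.

By (3) and (6), the numbers $\psi_\omega(x)-f_0(x,\omega)$ lie in $[0,\Gamma]$ and have weighted average greater than $\delta$. So the scenarios in which this number is at least $\delta/2$ have total weight at least $\delta/(2\Gamma)$. In each of them, $x$ belongs to $R_{\delta/2}(F,\ell)$ for one of the chosen cuts. Summing over $x$ yields
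$$\frac{\delta}{2\Gamma}\,|N(t-\delta)|\le K\sum_\omega p_\omega M_\omega .$$
Theorem 1(b) and Markov's inequality, applied to $\sum_\omega p_\omega M_\omega$, give (8). The last claim follows from Proposition 1. □

**Remark 2.** Theorem 2 compares every scenario-wise method with enumeration of the points that survive the LP bound. Apart from the tolerance $\delta$, the best choice of cuts saves a factor of at most $\exp(O(n^{1/3}))$.

## 5 A Family of Examples

We now show that both exponents in Theorem 1 are attained, and that constraint (7) can change the order of the iteration count. Write $\phi(\beta)=\lceil\beta\rceil-\beta$, and let $\langle\beta\rangle$ be the distance from $\beta$ to the nearest integer.

**Example 1.** Let $X=\mathbb B^n$, and let $\Omega=\{0,\dots,n-1\}$ with equal probabilities. Choose each $a_j$ uniformly from $\{0,\frac1n,\dots,\frac{n-1}n\}$ and each $c_j$ uniformly from $[-\frac12,\frac32]$, all independently. Put
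$$f(x,\omega)=\min\{y\in\mathbb Z_+:\ y\ge b_\omega(x)\},\qquad b_\omega(x)=n+\frac{\omega+1/2}{n}-a^\top x .$$
Assumptions (A1)–(A4) hold with $m=B=L=1$, $\sigma=2$ and $\kappa=\frac12$.

The number $b_\omega(x)$ is positive and never an integer. Hence $f_0(x,\omega)=b_\omega(x)$, and the gap is $\phi(b_\omega(x))$. As $\omega$ varies, the gap takes each value $(i+\frac12)/n$, $i=0,\dots,n-1$, once. Therefore $z=z_0+\frac12$.

Put $\bar c=c-a$, and let $x^\circ$ minimize $z_0$. Then

$$z_0(x)=z_0(x^\circ)+\sum_{j\in D(x,x^\circ)}|\bar c_j|,\qquad z^*=z_0(x^\circ)+\tfrac12. \tag{9}$$

Given $a$, the $\bar c_j$ are independent and have density $\frac12$ on $[-\frac12,\frac12]$. In particular, $\mathbb P(|\bar c_j|\le s\mid a)=s$ for $0\le s\le\frac12$.

To derive the parametric Gomory cut at $\bar x$, put $x'_j=|x_j-\bar x_j|$ and $\gamma_j=(1-2\bar x_j)a_j$. With the integer surplus $s=2n(y-b_\omega(x))$, the source row is
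$$y-\frac{s}{2n}+\sum_j\gamma_jx'_j=b_\omega(\bar x).$$
The fractional cut of [12] is $s/(2n)+\sum_j\phi(\gamma_j)x'_j\ge\phi(b_\omega(\bar x))$. Eliminating $s$ gives $y\ge\ell_{\bar x,\omega}(x)$, where

$$\ell_{\bar x,\omega}(x)=f_0(x,\omega)+\phi(b_\omega(\bar x))-\sum_{j\in D(x,\bar x)}\phi(\gamma_j). \tag{10}$$

This function equals $\lceil b_\omega(\bar x)\rceil-\sum_j\lceil\gamma_j\rceil x'_j$, so it is integer-valued on $\mathbb B^n$ and exact at $\bar x$. Note also that $\phi(\gamma_j)\ge\langle a_j\rangle$, with equality for a suitable choice of $\bar x_j$.

### 5.1 The Largest Reach

We use the Hardy–Ramanujan estimate [24]: the number of sets of positive integers with sum at most $M$ is $\exp((\pi+o(1))\sqrt{M/3})$.

**Lemma 4.** *Fix $\lambda,u,C>0$. For each $n$, let $w_1,\dots,w_n$ be independent, identically distributed and nonnegative, with $|\mathbb P(w_1\le s)-\lambda s|\le C/n$ for $0\le s\le\frac12$. Then*
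$$n^{-1/2}\log\#\Big\{S:\sum_{j\in S}w_j\le u\Big\}\to\pi\sqrt{\lambda u/3}\quad\text{in probability.}$$

*Proof.* Fix $\epsilon\in(0,1)$. Chernoff's inequality and a union bound show that, with high probability, the $i$th smallest weight lies between $(1-\epsilon)i/(\lambda n)$ and $(1+\epsilon)i/(\lambda n)$ for all $n^{1/4}\le i\le n^{3/4}$.

A set of weight at most $u$ then has $O(n^{1/4})$ elements with rank outside this window. Forbidding those ranks changes the count by a factor $\exp(O(n^{1/4}\log n))$. The same holds for sets of positive integers with sum $O(n)$ when the integers outside the window are forbidden.

Up to such factors, the count therefore lies between the numbers of sets of positive integers with sum at most $\lambda un/(1+\epsilon)$ and with sum at most $\lambda un/(1-\epsilon)$. Apply the Hardy–Ramanujan estimate and let $\epsilon\to0$. □

**Lemma 5.** *Let $\delta,\epsilon\in(0,1)$. There is an integer $A=A(\delta,\epsilon)$ with the following property. If the subset sums of real numbers $(a_j)_{j\in D}$ miss an open arc of length $\delta$ modulo one, then there are an integer $1\le q\le2/\delta$ and a set $D'\subseteq D$ with $|D\setminus D'|\le2A^3$ such that*
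$$\sum_{j\in D'}\langle qa_j\rangle\le1-\delta+\epsilon .$$

*Proof.* Let $k=\lceil\log_2(2/\delta)\rceil$ and $A=\lceil4(k+1)/(\delta\epsilon)\rceil$. By Dirichlet's approximation theorem, $a_j\equiv\alpha_j+\beta_j\pmod1$, where $\alpha_j$ is a reduced fraction with denominator $d_j\le A$ and $|\beta_j|\le1/(d_jA)$.

At most $A^2$ fractions occur. Call a fraction *popular* if it occurs at least $A$ times, and reserve $A$ indices for each popular fraction. Let $D'$ consist of the unreserved indices with popular fractions. Then $|D\setminus D'|\le2A^3$. Using its reserved indices, we can represent any multiple of a popular fraction modulo one with error at most $1/A$.

Choose popular fractions one at a time, each outside the subgroup of $\mathbb R/\mathbb Z$ generated by the previous ones. Stop after $k$ choices, or earlier if no such fraction exists. Let $G$ be the resulting subgroup and $q$ its order. Every element of $G$ is within $k/A$ of a subset sum of reserved elements.

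If $q\ge2/\delta$, the midpoint of the missed arc is within $\delta/4+k/A<\delta/2$ of a subset sum, which is impossible. Hence $q<2/\delta\le2^k$. Each choice at least doubles the order, so the process stopped early, and $G$ contains every popular fraction.

Put $\Lambda=\sum_{j\in D'}|\beta_j|$. Start with the indices of $D'$ that have negative $\beta_j$ and delete them one at a time. Then add those with positive $\beta_j$ one at a time. The sum of the selected $\beta_j$ crosses an interval $V$ of length $\Lambda$ in steps of at most $1/A$. At each step, the reserved elements can shift the sum of the selected $\alpha_j$ to any element of $G$, with error at most $k/A$.

So every point of $V+G$ is within $(k+1)/A$ of a subset sum. The complement of $V+G$ must then contain an arc of positive length $\delta-2(k+1)/A$, which gives
$$\delta-2(k+1)/A\le1/q-\Lambda .$$
Since $q\alpha_j$ is an integer for $j\in D'$,
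$$\sum_{j\in D'}\langle qa_j\rangle\le q\Lambda\le1-q\delta+\frac{2q(k+1)}A\le1-\delta+\epsilon.\qquad\square$$

**Theorem 3.** *In Example 1, fix $\delta\in(0,1)$. With high probability, for every scenario, the largest value of $|R_\delta|$ over all cuts and its largest value over the parametric Gomory cuts (10) are both*
$$\exp\Big(\big(\pi\sqrt{2(1-\delta)/3}+o(1)\big)\sqrt n\Big).$$

*Proof.* For a fixed integer $q\ge1$, the variable $qa_j$ is uniform modulo one on a grid of spacing at most $q/n$. So Lemma 4 applies to $w_j=\langle qa_j\rangle$ with $\lambda=2$. Fix $0<\epsilon<\min(\frac12,1-\delta)$.

For the upper bound, let $(F,\ell)$ be a cut, and let $\bar x$ maximize the affine function $\ell-f_0(\cdot,\omega)$ on $F$. Take $x\in R_\delta(F,\ell)$. Changing a coordinate of $x$ to its value in $\bar x$ does not decrease this function. Hence the whole face spanned by $x$ and $\bar x$ lies in the reach, and $\phi(b_\omega)\ge\delta$ on that face.

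The values of $a^\top x$ on that face form a translate of the subset sums of $(a_j)_{j\in D(x,\bar x)}$. These sums therefore miss an open arc of length $\delta$ modulo one. Since $D(x,\bar x)$ determines $x$, Lemma 5 gives
$$|R_\delta(F,\ell)|\le(n+1)^{2A^3}\sum_{q\le2/\delta}\#\Big\{S:\sum_{j\in S}\langle qa_j\rangle\le1-\delta+\epsilon\Big\}.$$
The right side does not depend on the cut or the scenario. By Lemma 4, it is $\exp((\pi\sqrt{2(1-\delta+\epsilon)/3}+o(1))\sqrt n)$ with high probability.

For the lower bound, start from a point at which $\phi(\gamma_j)=\langle a_j\rangle$ for all $j$. Flipping coordinate $j$ decreases the gap by $\langle a_j\rangle$ modulo one. With high probability, there is a set $J$ of $\lceil2/\epsilon\rceil$ indices with $\epsilon/2\le\langle a_j\rangle\le\epsilon$.

Flip these coordinates one at a time. The decreases add up to at least one, so at some step the gap wraps around zero and becomes at least $1-\epsilon$. Let $\bar x$ be the point obtained at that step. By (10), the reach of $\ell_{\bar x,\omega}$ contains every $x$ such that $D(x,\bar x)$ avoids $J$ and
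$$\sum_{j\in D(x,\bar x)}\langle a_j\rangle\le1-\delta-\epsilon .$$
Avoiding $J$ loses a factor of at most $2^{|J|}$. Apply Lemma 4, and let $\epsilon\to0$ in both bounds. □

The exponent in Theorem 1(b) is attained as well.

**Proposition 2.** *In Example 1, with high probability, for at least a fifth of the scenarios the reach $R_{1/2}$ of $\ell_{x^\circ,\omega}$ contains at least $2^{\lfloor n^{1/3}/4\rfloor}$ points of $N$.*

*Proof.* Let $\tau=n^{-1/3}$, and define $\gamma_j$ at $\bar x=x^\circ$. The value $x^\circ_j$ is determined by the sign of $\bar c_j$, and $\mathbb P(\phi(\pm a_j)\le\tau)\ge\tau$ for either sign. So, for large $n$, the events $\{|\bar c_j|\le\tau,\ \phi(\gamma_j)\le\tau\}$ have probability at least $\tau^2$. They are independent, and with high probability at least $\lfloor n^{1/3}/4\rfloor$ of them occur. Choose that many such indices.

For large $n$, at least a fifth of the scenarios have $\phi(b_\omega(x^\circ))\ge\frac34$. In these scenarios, (9) and (10) show that flipping any subset of the chosen coordinates of $x^\circ$ gives a point of $R_{1/2}\cap N$. □

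### 5.2 The Number of Iterations

**Theorem 4.** *In Example 1, the following hold with high probability.*

*(a) Both $K(z^*)$ and the number of iterations of Algorithm G$^+$ are $\exp((\pi/\sqrt6+o(1))\sqrt n)$.*

*(b) From any starting point, Algorithm G needs at least $e^{n/400}$ iterations before its lower bound reaches even the LP bound $z_0(x^\circ)$.*

*Proof.* We first describe the cuts generated by either algorithm. Inductively, suppose that all earlier Gomory cuts have the form (10), so that they are integer-valued. If the scenario LP at $x^k$ has a fractional value, that value is $b_\omega(x^k)$, and the original row is the only tight constraint. The new cut is then $\ell_{x^k,\omega}$. It makes the LP exact at $x^k$, so we may take $Q=1$ in Proposition 1.

When the optimality cut is formed, $y=\lceil b_\omega(x^k)\rceil>b_\omega(x^k)>0$. The original inequality and the bound $y\ge0$ are both slack. By complementary slackness, the scenario term of the optimality cut is a convex combination of functions $\ell_{x^i,\omega}$ with $i\le k$.

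(a) By (9) and Lemma 4 with $\lambda=1$ and $u=\frac12$,
$$|N|=\exp((\pi/\sqrt6+o(1))\sqrt n).$$
Algorithm G$^+$ takes at most $1+2|N|$ iterations, and its cuts certify $z^*$. This proves both upper bounds.

For $0<\delta<\frac14$, the set $N(z^*-\delta)$ contains every $x$ with $\sum_{j\in D(x,x^\circ)}|\bar c_j|\le\frac12-2\delta$. Theorem 2 and Lemma 4 give
$$K(z^*)\ge\exp\Big(\big(\pi\sqrt{(1/2-2\delta)/3}-o(1)\big)\sqrt n\Big).$$
Letting $\delta\to0$ proves both lower bounds.

(b) Let $J=\{j:\langle a_j\rangle\ge\frac14,\ |\bar c_j|\le\frac1{20}\}$. The indices belong to $J$ independently, with probability tending to $1/40$. So $|J|\ge n/50$ with high probability. Let $F$ be the face of points that agree with $x^\circ$ outside $J$. By (9), $z_0\le z_0(x^\circ)+|J|/20$ on $F$.

Suppose that the lower bound of Algorithm G is at least $z_0(x^\circ)$ after $k$ iterations. By the description of the optimality cuts, each $x\in F$ satisfies
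$$\ell_{x^i,\omega}(x)-f_0(x,\omega)\ge-|J|/20$$
for some $i\le k$ and some $\omega$. By (10), the left side is at most $1-\frac14|D(x,x^i)\cap J|$. Hence, for large $n$,
$$|D(x,x^i)\cap J|\le4+|J|/5\le|J|/4 .$$
By Hoeffding's inequality, one point $x^i$ satisfies this for at most a fraction $e^{-|J|/8}$ of the points of $F$. Thus $k\ge e^{|J|/8}\ge e^{n/400}$. □

**Remark 3.** In Example 1, constraint (7) is a single linear inequality. Algorithm G never passes it to the master problem, because it tightens each scenario before reading the dual multipliers. The tightened cuts lie above the LP bound near the point where they were generated, but fall far below it elsewhere. The proof of part (b) also applies to the multicut version in [12].

**Remark 4.** The objective $z$ in Example 1 is affine on $\mathbb B^n$, in line with the convexity of simple integer recourse under suitable uniform distributions [15]. One inequality for the *expected* recourse function therefore solves the problem. Theorem 4(a) measures the cost of convexifying the scenarios separately.

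## 6 Conclusions

With a fixed number of second-stage rows and perturbed data satisfying (A1)–(A4), a scenario-wise cut improves the LP bound by a fixed amount at few of the points where an improvement is needed. Parametric Gomory cuts attain the largest possible orders, and in Example 1 they attain the optimal constant in the exponent of the reach. On that family, adding the LP bound to the master problem reduces the iteration count of the algorithm of [12] from exponential to the best exponent available to any scenario-wise method.

Our lower bounds do not cover cuts that combine scenarios, such as those of [21], or cuts that exploit the constraints defining $X$. Nor do they cover branching on general disjunctions, added first-stage variables, or a growing number of rows. Within our model, a saving larger than the one allowed by Theorem 2 requires a method outside the class of Section 4.1.
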